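\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PW}{\textsc{Possible Winner}\xspace}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\Pb}{\ensuremath{\mathsf{P}}\xspace}
\newcommand{\Ppoly}{\ensuremath{\mathsf{P/poly}}\xspace}
\newcommand{\sw}[1]{\langle #1\rangle}

\title{Two Missing Comparisons per Vote make Finding Possible Winners
Hard for Every Weak-Condorcet Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When votes are partial orders, a candidate is a \emph{possible winner} if some
completion of the votes elects her. Outside the family of scoring rules, the
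hardness of recognizing possible winners has been established one rule at a
time. We show that it follows from an axiom. Take any voting rule that elects
only unbeaten candidates whenever the strict majority relation is acyclic; in
particular, any rule that chooses among the weak Condorcet winners when they
exist. Its \PW problem is \NP-hard under truth-table reductions, even if each
vote leaves at most two pairs of candidates undetermined. The rule need not be
anonymous, neutral, monotone, or based on pairwise margins.

For this class of rules we locate the boundary exactly. We give polynomial time
algorithms for the Schulze and Split Cycle rules when all votes are weak orders,
which includes the case of one undetermined pair per vote. Hence, unless
$\Pb=\NP$, a class of ballots closed under deleting candidates and appending
last-ranked ones admits a tractable rule with the above property if and only if
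it consists of weak orders.

Without a bound on the number of undetermined pairs, we prove hardness under a
second axiom, which also holds for Borda, Copeland, and every
Condorcet-consistent rule with positive involvement. No rule satisfying it has a
polynomial time \PW problem unless $\NP\subseteq\Ppoly$.
\end{abstract}

\section{Introduction}

An election often has to be assessed before all preferences are known. Voters
may not have compared every pair of candidates, or their comparisons may still
be under elicitation. Konczak and Lang~\cite{KL} model such votes as partial
orders and ask whether a given candidate wins in at least one completion. This is
the \PW problem.

For pure scoring rules the answer is complete: the problem is in \Pb for
plurality and veto and is \NP-complete for the rest~\cite{BD,BR}. Restricted
forms of ballots have been studied for these rules too~\cite{CK,Kenig}. For rules
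in the tradition of Condorcet, the literature offers a list of separate results.
Xia and Conitzer~\cite{XC} prove hardness for Copeland, maximin, ranked pairs, and
a class of voting trees, each with a constant number of undetermined pairs per
vote, and Yang~\cite{Yang} treats the two-stage majoritarian rule. Dey and
Misra~\cite{DM} ask for the least number $t$ of undetermined pairs per vote that
causes hardness. They find that the answer is $t=2$ for several rules, including
maximin and Copeland$^1$. There are positive results as well. Possible Condorcet
winners can be found efficiently~\cite{KL}, and several rules are tractable when
the input is a partial tournament, so that different pairs can be completed
independently~\cite{Aziz}.

A list of this kind leaves a designer of voting systems with a basic question.
Could some other rule respect pairwise majorities and still have an easy \PW
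problem, or at least tolerate more missing information? We show that, once
respect for majorities extends to elections with tied comparisons, the answer is
no unless $\Pb=\NP$.

\subsection{Our Contribution}

Call a rule \emph{acyclicity-consistent} if, whenever the strict majority
relation has no cycle, no winner loses a majority comparison. The condition says
nothing about how cycles are resolved. It holds for every \emph{weak-Condorcet}
rule, meaning a rule that chooses among the unbeaten candidates whenever there
are any (compare Fishburn's strict Condorcet principle~\cite{Fishburn}). It also
holds for every rule that chooses from the Schwartz set, for Schulze, Split
Cycle, ranked pairs, and Kemeny, and for each of these combined with any
tie-breaking procedure. We prove the following.

\begin{itemize}
\item For \emph{every} acyclicity-consistent rule, \PW is \NP-hard under
truth-table reductions when $t=2$ [Theorem~\ref{thm:main}]. With no bound on $t$,
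it is hard for $22$ voters [Corollary~\ref{cor:voters}]. These instances have an
even number of voters. A variant of the axiom gives hardness for odd electorates
[Corollary~\ref{cor:odd}].

\item For Schulze and Split Cycle, \PW is in \Pb when all votes are weak orders,
and in particular when $t\le1$ [Theorem~\ref{thm:poly}]. So the value two cannot
be lowered for the class as a whole.

\item Unless $\Pb=\NP$, the weak orders are the unique maximal ballot class on
which some acyclicity-consistent rule is tractable. Ballot classes are assumed
closed under renaming, deleting candidates, and appending a last-ranked candidate
[Theorem~\ref{thm:domain}].

\item Call a rule \emph{dominance-consistent} if it never elects $c$ when an
unbeaten candidate beats $c$ and does at least as well as $c$ against everybody.
With no bound on $t$, no such rule has a polynomial time \PW problem unless
$\NP\subseteq\Ppoly$. If the rule depends only on pairwise margins, then
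$\Pb\ne\NP$ suffices [Theorem~\ref{thm:dom}].
\end{itemize}

Table~\ref{tbl} summarizes the results. To our knowledge, no published hardness
result for \PW applies to all rules satisfying an axiom without restricting how
the rule is defined. Since \PW reduces to swap bribery for every
rule~\cite{EFS}, the hardness results carry over to that problem.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}\hline
Voting rules & Hard & Polynomial time\\\hline\hline
Maximin, Copeland$^1$ (known) & $t\ge2$~\cite{DM} & $t\le1$~\cite{DM}\\\hline
Every acyclicity-consistent rule & $t\ge2$ [Theorem~\ref{thm:main}]$^\star$ & --\\\hline
Schulze, Split Cycle & $t\ge2$ [Theorem~\ref{thm:main}] &
weak orders [Theorem~\ref{thm:poly}]\\\hline
Every dominance-consistent rule & $t$ unbounded [Theorem~\ref{thm:dom}]$^\dagger$ & --\\\hline
\end{tabular}
\caption{Complexity of \PW. $^\star$Under truth-table reductions.
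$^\dagger$Under reductions with polynomial advice.}\label{tbl}
\end{table}

The obstacle to a general theorem is that a reduction cannot know whom an
arbitrary rule elects. We build a partial profile in which this does not matter.
If a given formula is unsatisfiable, all completions are acyclic, so a beaten
candidate never wins. If it is satisfiable, some completion leaves \emph{every}
candidate beaten, so a beaten candidate must win. Polynomially many \PW queries
tell these cases apart.

\section{Preliminaries}

An election has a set $\mathcal C$ of $m$ candidates, numbered $1,\dots,m$, and a
\emph{profile} of $n$ votes, each a linear order on $\mathcal C$. A \emph{voting
rule} assigns a nonempty set of winners to every profile. The \emph{margin}
$D(x,y)$ is the number of votes with $x\succ y$ minus the number with $y\succ x$,
and $D(x,x)=0$. We say that $x$ \emph{beats} $y$ if $D(x,y)>0$. These pairs are
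the arcs of the \emph{majority graph}. An unbeaten candidate is a \emph{weak
Condorcet winner}, and one who beats all others is a \emph{Condorcet winner}. A
rule is \emph{pairwise} if its winners depend only on the margins.

Let $R$ be an ordering of the candidates other than $x$ and $y$, and let
$\overleftarrow R$ be its reverse. The two votes $x\succ y\succ R$ and
$\overleftarrow R\succ x\succ y$ add $2$ to $D(x,y)$ and affect no other
pair~\cite{McGarvey}. We call them a \emph{McGarvey pair}.

The \emph{strength} of a path $x_0,x_1,\dots,x_k$ of candidates is
$\min_i D(x_{i-1},x_i)$. Let $p(x,y)$ be the greatest strength of a path from $x$
to $y$. Two rules play a special role below; for the others see~\cite{Handbook}.

\medskip\noindent
\textbf{Schulze~\cite{Schulze}:} $c$ wins if $p(c,x)\ge p(x,c)$ for all $x\ne c$.

\smallskip\noindent
\textbf{Split Cycle~\cite{HP}:} $c$ wins if $p(c,x)\ge D(x,c)$ for all $x\ne c$.

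\medskip\noindent
\textbf{Axioms.} We need our two axioms only for even electorates, and define
them accordingly.

\begin{definition}
A rule is \emph{acyclicity-consistent} if all its winners are unbeaten in every
profile with $n$ even and an acyclic majority graph.

A candidate $z$ \emph{dominates} $c$ if $z$ beats $c$ and
$D(z,y)\ge\max\{0,D(c,y)\}$ for every candidate $y$. A rule is
\emph{dominance-consistent} if it elects no dominated candidate when $n$ is even.
\end{definition}

A rule is \emph{Condorcet-consistent} if a Condorcet winner is always its only
winner. It has \emph{positive involvement} if a winner remains a winner after the
addition of any vote that ranks her first.

\begin{observation}
Both axioms hold for weak-Condorcet rules (such as maximin and Copeland$^1$), for
rules that choose from the Schwartz set, and for Schulze, Split Cycle, ranked
pairs, and Kemeny. Dominance-consistency also holds for Borda, Black,
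Copeland$^\alpha$ with $\alpha\in[0,1]$, and every Condorcet-consistent rule with
positive involvement. Both axioms survive arbitrary tie-breaking among the
winners.
\end{observation}

\begin{proof}
In the situation of either axiom, an unbeaten candidate exists, and the candidate
$c$ to be excluded is the head of an arc that lies on no cycle. The first fact
settles weak-Condorcet rules. The second excludes $c$ from the Schwartz set (the
union of the source components of the majority graph) and from the winners of
Schulze, Split Cycle, and ranked pairs. A Kemeny ranking agrees with every arc of
an acyclic majority graph. If $z$ dominates $c$, a ranking headed by $c$ is
strictly improved by moving $z$ to the top.

Let $z$ dominate $c$. Then $z$ has strictly larger Borda and Copeland$^\alpha$
scores than $c$, and $c$ is not a Condorcet winner. For positive involvement we
argue as in~\cite{Perez}. As $n$ is even, $D(z,c)\ge2$, so adding a vote
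$c\succ z\succ\cdots$ makes $z$ the Condorcet winner. Thus $c$ loses after the
addition, and hence before it. The last claim is immediate.
\end{proof}

\noindent
\textbf{Elections with Incomplete Information.} A \emph{partial vote} is a
partial order on $\mathcal C$, and a pair that it leaves incomparable is
\emph{undetermined}. It is a \emph{weak order} if it ranks the blocks of a
partition of $\mathcal C$ and compares nothing within a block. Equivalently, it
has no three candidates with $z\succ x$ and $y$ incomparable to both. A
\emph{completion} of a partial profile extends each vote to a linear order.

\begin{definition}[\PW for a rule $r$]
The input is a partial profile and a candidate $c$. The question is whether $c$ is
among the winners under $r$ in some completion.
\end{definition}

Our \emph{truth-table reductions} are all disjunctive. They compute in polynomial
time a list of \PW instances, and the input is a yes-instance exactly when some
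member of the list is. A problem that is \NP-hard in this sense is not in \Pb
unless $\Pb=\NP$.

\section{Results}

\subsection{Acyclicity-Consistent Rules}

\begin{theorem}\label{thm:main}
For every acyclicity-consistent rule, \PW is \NP-hard under truth-table
reductions, even when no vote has more than two undetermined pairs. For Schulze
and Split Cycle, this restricted problem is \NP-complete under many-one
reductions.
\end{theorem}

We assemble profiles from \emph{switches}. A switch consists of a partial vote
and a complete vote. The complete vote is the reverse of one designated extension
of the partial vote. Choosing that extension turns the switch \emph{off}, and the
two votes then cancel. Below, $R$ lists the remaining candidates in a fixed order.

\begin{itemize}
\item The \emph{simple switch} $\sw{x,y}$ has designated extension
$y\succ x\succ R$ and leaves $\{x,y\}$ undetermined. Its other position,
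\emph{on}, adds $2$ to $D(x,y)$.

\item The \emph{double switch} $\sw{x,y,z}$ has designated extension
$z\succ y\succ x\succ R$ and leaves $\{x,y\}$ and $\{y,z\}$ undetermined. It has
exactly two other positions. \emph{Left} is $z\succ x\succ y\succ R$ and adds $2$
to $D(x,y)$. \emph{Right} is $y\succ z\succ x\succ R$ and adds $2$ to $D(y,z)$.
\end{itemize}

No position affects any other pair. To \emph{freeze} a switch is to replace its
partial vote by one extension. Partial votes of the second shape also drive the
reductions of Dey and Misra~\cite{DM}. The next lemma adapts the idea of paths
avoiding forbidden pairs~\cite{GMO}. Its additional feature is that candidates
away from the chosen path can be beaten too, without creating unintended cycles.

We reduce from $(3,B2)$-SAT, in which clauses have three literals and every
variable has two positive and two negative occurrences. This problem is
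\NP-complete~\cite{BKS}.

\begin{lemma}\label{lem:cycle}
From a $(3,B2)$-SAT formula $\varphi$ one can construct in polynomial time a
profile of switches, with at most two switches acting on any pair, and a
candidate $u_0$ who is beaten in every completion, such that the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then in some completion every candidate is
beaten. Moreover, in that completion all positive margins equal $2$, and $u_0$
reaches every candidate in the majority graph.
\item If $\varphi$ is unsatisfiable, then every completion has an acyclic
majority graph.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the clauses be $C_1,\dots,C_q$. There are three kinds of candidates:
\begin{itemize}
\item \emph{junctions} $u_0,\dots,u_q$;
\item two \emph{gates} $g_o^1,g_o^2$ for each occurrence $o$ of a literal;
\item one \emph{crossing} for each pair consisting of a positive and a negative
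occurrence of the same variable.
\end{itemize}
An occurrence $o$ belongs to two crossings, which we call $X_o^1$ and $X_o^2$. If
$o$ lies in $C_j$, its \emph{route} is the sequence
\[ u_{j-1},\quad g_o^1,\quad X_o^1,\quad g_o^2,\quad X_o^2,\quad u_j. \]
Every gate lies on one route, and every crossing lies on two.

We include the switch $\sw{u_q,u_0}$ and, for every occurrence $o$ in every clause
$C_j$, the switch $\sw{u_{j-1},g_o^1}$. These are all frozen on, so $u_0$ is
always beaten. Now consider a crossing $X$. Let $g,X,h$ be consecutive on one of
its routes and $g',X,h'$ on the other. We include four unfrozen switches:
\[ \sw{g,X,h'},\qquad \sw{g',X,h},\qquad \sw{X,g},\qquad \sw{X,g'}. \]
Note that each double switch couples the entry on one route with the exit on the
\emph{other}. We call the last two the \emph{return switches}. This completes the
construction, and no pair is acted on by more than two switches.

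For the first claim, fix a satisfying assignment. Exactly one of the two routes
through a crossing $X$ belongs to a true literal; say it is the one containing
$g,X,h$. Set $\sw{g,X,h'}$ left, $\sw{g',X,h}$ right, $\sw{X,g}$ off, and
$\sw{X,g'}$ on. These four switches produce exactly the arcs
\[ g\to X,\qquad X\to h,\qquad X\to g', \]
each with margin $2$. After doing this at every crossing, the route of every true
literal is a path of the majority graph. Since every clause has a true literal,
these paths contain all junctions, and $u_0$ reaches all their members. They also
contain all crossings. The remaining candidates are the gates of false literals,
and each is beaten by the crossing that follows it.

For the second claim, consider any completion. Its only possible arcs are the
following.
\begin{center}
\begin{tabular}{|l|l|}\hline
Candidate & Can beat only\\\hline
$u_{j-1}$, for $1\le j\le q$ & the first gates of the routes of $C_j$\\
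$u_q$ & $u_0$\\
a gate & the crossing that follows it\\
a crossing $X$ & $g,g',h,h'$\\\hline
\end{tabular}
\end{center}
Suppose there is a cycle, and take one that repeats no candidate. It contains a
gate, because crossings are beaten only by gates and the junctions span a single
arc.

Let $g$ be any gate on the cycle. The next candidate is its crossing $X$. Since
$g$ beats $X$, the switch $\sw{g,X,h'}$ is set left and adds nothing to
$D(X,h')$. Thus $X$ can beat only $h$ and $g'$. If $X$ beats $g'$, then $g'$ beats
nobody, since $X$ is the only candidate it could beat. Therefore the cycle
continues from $X$ to $h$, on the same route as $g$.

It follows that the cycle stays on a route until that route ends. It then enters
a route of the next clause at its first gate, using $u_q\to u_0$ after the last
clause. To close up, it must traverse a whole route of every clause. No two of
these routes share a crossing, as no candidate is repeated. So they select one
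literal from each clause without selecting two complementary literals, and
$\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal P$ be the profile of Lemma~\ref{lem:cycle}. It has an even number of
votes. For every ordered pair $(z,c)$ of distinct candidates, consider every way
of freezing the unfrozen switches that act on $\{z,c\}$. This determines
$D(z,c)$. Whenever the value is positive, put the resulting profile on the list,
with $c$ as the distinguished candidate. The list has at most $9m^2$ members, and
their votes have at most two undetermined pairs.

Suppose $\varphi$ is satisfiable, and take the completion in which everybody is
beaten. The rule elects some $c$ there, and some $z$ beats $c$. Freezing the
switches on $\{z,c\}$ as they stand in this completion gives a yes-instance on
the list.

Suppose $\varphi$ is unsatisfiable. Any completion of a listed instance is a
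completion of $\mathcal P$, so its majority graph is acyclic. Its distinguished
candidate is beaten and therefore loses. All listed instances are no-instances.

For Schulze and Split Cycle the single instance $(\mathcal P,u_0)$ suffices. If
$\varphi$ is unsatisfiable, $u_0$ always loses. Otherwise, in the completion from
the first part of the lemma, $p(u_0,x)=2$ for all $x\ne u_0$ and no margin exceeds
$2$, so $u_0$ wins. Membership in \NP holds because both rules can be evaluated
in polynomial time.
\end{proof}

The same missing information can instead be concentrated in a few votes.

\begin{corollary}\label{cor:voters}
For every acyclicity-consistent rule, \PW is \NP-hard under truth-table
reductions with $22$ voters, even if in each vote every candidate is incomparable
to at most two others.
\end{corollary}

\begin{proof}
A gate occurs in three switches, a crossing in four, and a junction in at most
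six. Hence a switch shares a candidate with at most $2+3+5=10$ others. Greedy
colouring splits the switches into $11$ classes of pairwise disjoint switches.
For each class, form one vote that lists the two- and three-candidate blocks of
its switches one after another, followed by the remaining candidates. Add the
reverse of the order in which all these blocks are off. Each block contributes to
the margins as before and can be frozen separately, so the preceding proof
applies.
\end{proof}

Our instances contain many tied pairs. For rules that give priority to larger
margins, ties can be avoided. For an integer $\theta\ge0$, let $G_\theta$ be the
digraph of pairs with $D(x,y)>\theta$. Call a rule \emph{$\theta$-consistent} if
no winner has an incoming arc in $G_\theta$ whenever $G_\theta$ is acyclic.
Maximin, Schulze, Split Cycle, and ranked pairs have this property for every
$\theta$, directly from their definitions.

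\begin{corollary}\label{cor:odd}
Fix $\theta\ge0$. For every $\theta$-consistent rule, \PW is \NP-hard under
truth-table reductions with at most two undetermined pairs per vote and
$n\equiv\theta\pmod 2$.
\end{corollary}

\begin{proof}
Call $(u_q,u_0)$ and all consecutive pairs of routes \emph{forward} pairs. No pair
is forward in both directions. Use McGarvey pairs, together with one arbitrary
vote if $\theta$ is odd, to add a background with margin $\theta$ on forward pairs
and margins of absolute value $\theta\bmod2$ elsewhere. Replace each return switch
by $\theta+1$ copies.

The table of possible arcs is now valid for $G_\theta$. An arc $g\to X$ of
$G_\theta$ still requires $\sw{g,X,h'}$ to be set left. If that switch is not set
left, turning on all copies of $\sw{X,g}$ gives $D(X,g)=\theta+2$. So the proof of
Lemma~\ref{lem:cycle} shows that $G_\theta$ is always acyclic when $\varphi$ is
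unsatisfiable, and otherwise has no source in some completion. At most $\theta+2$
switches act on a pair. We finish as in Theorem~\ref{thm:main}, listing the
freezings with $D(z,c)>\theta$.
\end{proof}

\subsection{Schulze and Split Cycle Voting Rules}

We next show that the double switch is indispensable.

\begin{theorem}\label{thm:poly}
For Schulze and for Split Cycle, \PW is in \Pb when every vote is a weak order.
This includes all profiles with at most one undetermined pair per vote.
\end{theorem}

For Schulze we use decreasing upper bounds on path strengths. Gaspers et
al.~\cite{GKNW} introduced this method for coalitional manipulation, which is the
case where each vote is complete or empty.

\begin{proof}
Let $U(x,y)$ be the margin obtained by resolving all undetermined comparisons of
$x$ and $y$ in favour of $x$. Every completion satisfies
$-U(y,x)\le D(x,y)\le U(x,y)$. Given a linear order $\sigma$ on $\mathcal C$, we
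may complete all votes by sorting each block according to $\sigma$. Then
\begin{equation}\label{eq:sort}
D(x,y)=U(x,y)\quad\text{whenever $x$ precedes $y$ in $\sigma$.}
\end{equation}
This is the only property of weak orders that we use. Let $c$ be the
distinguished candidate.

\smallskip\noindent\textbf{Split Cycle.}
Compute a tree of strongest paths from $c$ for the weights $U$, using the
bottleneck version of Dijkstra's algorithm. Let $\sigma$ start with $c$ and list
parents before children. By~\eqref{eq:sort}, the resulting completion
simultaneously maximizes every $p(c,x)$ and minimizes every $D(x,c)$. So it is
enough to test whether $c$ wins there.

\smallskip\noindent\textbf{Schulze.}
Consider labellings with $\pi(c)=\infty$ and $\pi(y)\in\{-n,\dots,n\}$ for
$y\ne c$. Let $H_k$ be the digraph on the candidates with label at least $k$
whose arcs are the pairs with $U(x,y)\ge k$. Call $\pi$ \emph{valid} if
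\begin{itemize}
\item[(i)] every $y\ne c$ is reachable from $c$ in $H_{\pi(y)}$, and
\item[(ii)] $-U(y,x)\le\pi(x)$ whenever $\pi(x)<\pi(y)$.
\end{itemize}
We claim that $c$ is a possible winner if and only if a valid labelling exists.

Suppose $c$ wins in a completion, and put $\pi(y)=p(y,c)$. There is a path from
$c$ to $y$ of strength at least $\pi(y)$. Each candidate on it other than $c$ can
return to $c$ through $y$ with that strength, so has label at least $\pi(y)$. This
proves (i). If $\pi(x)<\pi(y)$, then $D(x,y)\le\pi(x)$, since otherwise going
through $y$ would give $p(x,c)>\pi(x)$. This proves (ii).

Conversely, let $\pi$ be valid. Let $\sigma$ sort the candidates by decreasing
label, and those with a common label $k$ by increasing distance from $c$ in
$H_k$. By (i), every $y\ne c$ is preceded by some $x$ with $U(x,y)\ge\pi(y)$.
Induction along $\sigma$ and~\eqref{eq:sort} give $p(c,y)\ge\pi(y)$. On the other
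hand, any path from $y$ to $c$ has a step $(v,w)$ with $\pi(v)\le\pi(y)<\pi(w)$.
By~\eqref{eq:sort} and (ii), $D(v,w)=-U(w,v)\le\pi(y)$. Hence
$p(y,c)\le\pi(y)\le p(c,y)$, and $c$ wins.

To find a valid labelling, start with $\pi(y)=n$ for all $y\ne c$. We maintain
$\pi\ge\pi^*$ for every valid $\pi^*$. If (i) fails at $y$, then
$\pi^*(y)<\pi(y)$, since otherwise the path for $\pi^*$ would also serve for $\pi$.
If (ii) fails at $(x,y)$, then $-U(y,x)>\pi^*(x)$, and validity of $\pi^*$ gives
$\pi^*(y)\le\pi^*(x)\le\pi(x)<\pi(y)$. In either case we reject if $y=c$ or
$\pi(y)=-n$, and otherwise lower $\pi(y)$ by one. After at most $2nm$ decrements
we have rejected correctly or reached a valid labelling.
\end{proof}

A \emph{ballot class} is a family of finite partial orders closed under renaming
candidates, deleting a candidate, and adding a new candidate below all others.
Examples are the orders with at most $t$ undetermined pairs, weak orders,
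semiorders, interval orders, and series-parallel orders.

\begin{theorem}\label{thm:domain}
Assume $\Pb\ne\NP$. For a ballot class $\mathcal K$, the following are equivalent.
\begin{enumerate}
\item For some acyclicity-consistent rule, \PW with votes from $\mathcal K$ is
solvable in polynomial time.
\item This is so for both Schulze and Split Cycle.
\item Every member of $\mathcal K$ is a weak order.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:poly} shows that 3 implies 2, and 2 implies 1. Suppose 3 fails.
By deleting candidates, we find in $\mathcal K$ the order on $\{x,y,z\}$ whose only
comparison is $z\succ x$, the empty order on two candidates, and the order on one
candidate. By appending candidates we obtain every vote used in the proof of
Theorem~\ref{thm:main}. Hence 1 fails.
\end{proof}

\subsection{Dominance-Consistent Rules}

We now turn to the second axiom. A partial order has \emph{width at most two} if
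its candidates can be split into two chains.

\begin{theorem}\label{thm:dom}
Let $r$ be dominance-consistent, and consider \PW for $r$ with votes of width at
most two. This problem is not in \Ppoly unless $\NP\subseteq\Ppoly$. If $r$ is
pairwise, it is \NP-hard under truth-table reductions.
\end{theorem}

The inclusion $\NP\subseteq\Ppoly$ would collapse the polynomial
hierarchy~\cite{KarpLipton}. For the proof we need margins under which every
candidate is close to being dominated in two unrelated ways.

\begin{lemma}\label{lem:graph}
There is a digraph $\Gamma$ on $88$ vertices with no directed cycle of length at
most three, in which every vertex $\gamma$ has two in-neighbours $\alpha,\beta$
such that
\begin{enumerate}
\item $\alpha$ and $\beta$ are distinct, are non-adjacent, and have no common
in-neighbour;
\item every out-neighbour of $\gamma$ is an out-neighbour of $\alpha$ or of
$\beta$.
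\end{enumerate}
\end{lemma}

\begin{proof}
Take the vertex set $\mathbb Z_{22}\times\mathbb Z_4$. Put
$K_i=\{i\}\times\mathbb Z_4$ and $(a_0,a_1,a_2,a_3)=(4,5,6,7)$, with subscripts of
$a$ read modulo $4$. The in-neighbours of $(i,j)$ are
\[ \{(i,j+1)\}\ \cup\ K_{i+a_j}\ \cup\ K_{i+a_{j+1}}. \]
A backward step either adds between $4$ and $7$ to the first coordinate, or keeps
it and adds $1$ to the second. So one, two, or three steps cannot close a cycle.

For $\gamma=(i,j)$ choose $\alpha=(i,j+1)$ and $\beta=(i+a_j,0)$. The first
coordinates of $\alpha$ and its in-neighbours lie in $i+\{0,a_{j+1},a_{j+2}\}$.
Those of $\beta$ and its in-neighbours lie in $i+\{a_j,a_j+4,a_j+5\}$. These sets
are disjoint, which gives the first property.

Let $\gamma\to\eta$. Either all of $K_i$ points to $\eta$, and then
$\alpha\to\eta$, or $\eta=(i,j-1)$. In the latter case $K_{i+a_j}$ points to
$\eta$, so $\beta\to\eta$.
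\end{proof}

We reduce from \textsc{Exact Cover by 3-Sets}, which is \NP-complete~\cite{GJ}. An
instance is a family $\mathcal S$ of three-element subsets of $\{1,\dots,3q\}$,
and the question is whether it has $q$ pairwise disjoint members.

The candidates form $88$ groups $V_\gamma$, one for each vertex of $\Gamma$, and
each group is a copy of $\{1,\dots,3q\}$. For $x\in V_\gamma$ and $y\in V_\eta$,
let $M(x,y)$ be $2$ if $\gamma\to\eta$, be $-2$ if $\eta\to\gamma$, and be $0$
otherwise. Let $\mathcal Q$ be a profile of McGarvey pairs with margins $M$. The
next gadget uses a device of Xia and Conitzer~\cite{XC}, in which raising one
candidate pushes up the three members of a set.

\begin{lemma}\label{lem:gadget}
Given $\gamma$ and $\mathcal S$, one can construct in polynomial time a partial
profile $\mathcal P_\gamma(\mathcal S)$, with an even number of votes of width at
most two, such that the following hold.
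\begin{enumerate}
\item If $\mathcal S$ has an exact cover, then some completion of
$\mathcal P_\gamma(\mathcal S)$ has all margins zero.
\item Otherwise, in every completion of
$\mathcal Q\cup\mathcal P_\gamma(\mathcal S)$, every member of $V_\gamma$ is
dominated.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\alpha,\beta$ from Lemma~\ref{lem:graph}. For $\delta\in\{\alpha,\beta\}$,
let $F_\delta$ be the union of the groups $V_\eta$ such that either
$\eta\to\delta$, or $\gamma\to\eta$ and $\delta\not\to\eta$. We cannot have both
$\gamma\to\eta$ and $\eta\to\delta$, since $\delta\to\gamma$ would close a
triangle. Together with the two properties in Lemma~\ref{lem:graph}, this shows
that $F_\alpha,F_\beta,V_\alpha,V_\beta,V_\gamma$ are pairwise disjoint. It also
shows that, for $x\in V_\delta$ and $c\in V_\gamma$,
\begin{equation}\label{eq:near}
\max\{0,M(c,y)\}\le
\begin{cases}
M(x,y)+2 & \text{if } y\in F_\delta,\\
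M(x,y) & \text{otherwise.}
\end{cases}
\end{equation}

Fix $w\in V_\alpha$, and regard the members of $\mathcal S$ as subsets of
$V_\beta$. For each $S\in\mathcal S$ create a partial vote with the two mutually
incomparable chains
\[ S\succ F_\alpha \qquad\text{and}\qquad w\succ F_\beta, \]
followed by all remaining candidates. Each set is listed in a fixed order. Add
the reverse of the extension that puts the second chain wholly above the first.
Finally, for every $y\in\{w\}\cup F_\beta$, use McGarvey pairs to subtract $2q$
from $D(x,y)$ for $x\in F_\alpha$, and to subtract $2$ from $D(x,y)$ for
$x\in V_\beta$.

In a completion, let $k(x,y)$ count the partial votes extended with $x\succ y$.
For $y\in\{w\}\cup F_\beta$, the gadget contributes to $D(x,y)$ the amount
\[
2\bigl(k(x,y)-q\bigr)\ \text{ if } x\in F_\alpha,\qquad
2\bigl(k(x,y)-1\bigr)\ \text{ if } x\in V_\beta.
\]
It contributes nothing on any other pair. In particular, it never changes a
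margin involving $V_\gamma$.

Given an exact cover, put the first chain above the second in the votes of the
cover, and below it in the other votes. All contributions vanish, which proves
the first claim.

Now suppose there is no exact cover. Fix a completion and $c\in V_\gamma$. If some
$z\in V_\beta$ has $k(z,w)\ge2$, then $k(z,y)\ge2$ for every $y\in F_\beta$.
Relative to $M$, the candidate $z$ gains at least $2$ against all of $F_\beta$ and
loses nothing elsewhere. By~\eqref{eq:near}, $z$ dominates $c$.

Otherwise $k(z,w)\le1$ for all $z\in V_\beta$, so $w$ loses nothing against
$V_\beta$. Let $x\in F_\alpha$. A vote extended with $x\succ w$ has its whole set
$S$ above $w$. The sets of such votes are therefore pairwise disjoint, and
$k(x,w)\le q-1$. Thus $w$ gains at least $2$ against all of $F_\alpha$.
By~\eqref{eq:near}, $w$ dominates $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
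First let $r$ be pairwise. List the instances
$(\mathcal Q\cup\mathcal P_\gamma(\mathcal S),c)$ for all $\gamma$ and all
$c\in V_\gamma$. If $\mathcal S$ has no exact cover, all are no-instances. If it
has one, every listed profile has a completion with margins $M$. Some candidate
wins under these margins, and her instance is a yes-instance.

A general rule may choose its winner according to which gadget is present. We
therefore include all $88$ gadgets at once, and use a covering argument of the
kind found in~\cite{Ko,FS}. Fix $q$. Let $Y$ be the set of families on
$\{1,\dots,3q\}$ that have an exact cover, so $|Y|\le2^{(3q)^3}$. For each
$\mathcal S\in Y$ and each $\gamma$, fix a completion
$\mathcal L_\gamma(\mathcal S)$ of $\mathcal P_\gamma(\mathcal S)$ with zero
margins. A tuple $\omega\in Y^{88}$ indexed by the vertices of $\Gamma$ defines the
complete profile
\[ \mathcal L(\omega)=\mathcal Q\cup\bigcup_\gamma\mathcal L_\gamma(\omega_\gamma), \]
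whose parts are concatenated in a fixed order. Choose a vertex $\chi(\omega)$
whose group contains a winner of $\mathcal L(\omega)$.

A \emph{context} is a vertex $\gamma$ together with a member of $Y$ for each of the
other $87$ vertices. It \emph{certifies} $\mathcal S\in Y$ if placing $\mathcal S$
in position $\gamma$ gives a tuple $\omega$ with $\chi(\omega)=\gamma$. For any
nonempty $Y'\subseteq Y$, some value $\gamma$ is taken by $\chi$ on at least a
$1/88$ fraction of $(Y')^{88}$. Averaging over the other positions gives a context
that certifies at least a $1/88$ fraction of $Y'$. Applying this repeatedly to the
families not yet certified yields $O(q^3)$ contexts that together certify all of
$Y$. These contexts and their fixed completions form advice of polynomial length.

On input $\mathcal S$, do the following for each context in the advice. Let
$\gamma$ be its vertex. Form the profile consisting of $\mathcal Q$, the $87$ stored
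completions, and $\mathcal P_\gamma(\mathcal S)$ in position $\gamma$. Ask, for
each $c\in V_\gamma$, whether $c$ is a possible winner.

If $\mathcal S\in Y$, a context that certifies it produces a positive answer. If
$\mathcal S\notin Y$, all answers are negative by Lemma~\ref{lem:gadget}, since the
stored completions contribute zero to every margin. Polynomial size circuits for
\PW would thus give polynomial size circuits for an \NP-complete problem.
\end{proof}

\section{Conclusion}

Two undetermined pairs per vote make \PW hard for every acyclicity-consistent
rule. Thus the threshold that Dey and Misra found for maximin and Copeland$^1$ is
the best that any rule in this class can attain, unless $\Pb=\NP$. What decides
whether a tractable rule exists is the shape of the missing information. Schulze
and Split Cycle can handle ties of any size, while one candidate left uncompared
with an ordered pair is enough to make all rules in the class hard.

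Several questions remain. Our axioms concern unbeaten candidates, and we claim
nothing for rules that are only known to elect strict Condorcet winners. We do not
know whether Theorem~\ref{thm:main} holds for all rules under many-one reductions.
For Theorem~\ref{thm:dom}, we do not know whether the advice can be removed, or
whether a constant number of undetermined pairs suffices.

\end{document}
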